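# Sum or Maximum? The Competitive Ratio of Online Connected Dominating Set in Terms of Degree and Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charging stations in a robot warehouse must be close to every busy area and must form a connected network. Hamann, Markarian, Meyer auf der Heide and Wahby modeled their placement as the *Online Connected Dominating Set* problem (OCDS) and gave a randomized $O(\log^2 n)$-competitive algorithm for $n$-node graphs. Let $\Delta$ be the maximum degree and OPT the optimal cost. We give a deterministic polynomial-time algorithm with ratio
$$\tfrac12\log_2\mathrm{OPT}+\ln^2\Delta+O(\ln^{3/2}\Delta).$$
For every fixed $\varepsilon>0$, we also give a randomized polynomial-time algorithm whose ratio against an oblivious adversary is
$$(1+\varepsilon)\max\{\tfrac12\log_2\mathrm{OPT},\ \ln^2\Delta\}+O_\varepsilon(1).$$
Replacing the sum by a maximum requires randomness: deterministic algorithms have ratio at least $\frac12\log_2\mathrm{OPT}+\Omega(\ln^2\Delta)-O(1)$. The term $\frac12\log_2\mathrm{OPT}$ is optimal up to an additive constant, even for randomized algorithms on planar graphs of maximum degree three. The coefficient of $\ln^2\Delta$ is optimal for polynomial-time algorithms unless NP = RP.

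**Keywords and phrases** connected dominating set, online algorithm, competitive analysis, Steiner tree, randomization

## 1 Introduction

How many charging stations does a warehouse waste by not knowing where its robots will work next? Each area that becomes busy needs a station nearby, and further stations must serve as relays between distant areas. A planner can therefore err in two ways. A station may be poorly placed for later demands around it, or a chain of relays may take a route that later demands avoid. We study what each error costs and whether both must be paid for. The model is due to Hamann *et al.* [7].

▶ **Definition 1** (OCDS). A connected undirected graph $G=(V,E)$ with $n$ nodes is known in advance. Sets of nodes, called *demands*, arrive over time. An algorithm maintains a set $S\subseteq V$ from which nothing is ever removed. After each arrival, $G[S]$ must be connected and $S$ must *dominate* every demand so far, that is, contain it or one of its neighbors. The cost is $|S|$.

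Let $\mathrm{OPT}\ge1$ be the size of a smallest connected set dominating all demands. Let $\Delta$ be the larger of $3$ and the maximum degree. An algorithm has *ratio* $\rho$ if $\mathbb E|S|\le\rho\cdot\mathrm{OPT}$ on every input fixed in advance. Allowing an additive constant here would change ratios by at most that constant. We write $\log$ for $\log_2$.

The main theorem of [7] is a randomized ratio of $O(\log^2n)$, which Markarian and Kassar [13] later obtained deterministically. We prove two stronger bounds, both in polynomial time.

- **Deterministic** (Theorem 5). The ratio is $\frac12\log\mathrm{OPT}+\ln^2\Delta+O(\ln^{3/2}\Delta)$. This is at most $(1+o(1))\ln^2n$ on all graphs, and it is $O(\log n)$ whenever $\Delta\le2^{\sqrt{\log n}}$.
- **Randomized** (Theorem 8). For fixed $\varepsilon>0$, the ratio is $(1+\varepsilon)\max\{\frac12\log\mathrm{OPT},\ln^2\Delta\}+O_\varepsilon(1)$.

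The maximum arises because the two errors occur in different places. Where the optimal solution is locally sparse, random guessing makes domination cheap. Where it is locally dense, most of its nodes are not needed for long-distance connections.

We complement these bounds with three lower bounds.

- On planar graphs of maximum degree three with $\mathrm{OPT}\le K$, every randomized algorithm has ratio at least $\frac12\log K-5$ (Theorem 10). For each fixed $\Delta$, this determines the optimal ratio up to an additive constant.
- For all bounds $\Delta$ on the degree and $K$ on OPT, every deterministic algorithm has ratio at least $\frac12\log K+\Omega(\ln^2\Delta)-O(1)$ (Theorem 12).
- Unless NP = RP, no polynomial-time algorithm lowers the coefficient of $\ln^2\Delta$ (Theorem 14).

The first two hold regardless of running time.

## 2 Related Work

We review work on the problem itself, and then the sources of our techniques.

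### 2.1 Online Connected Dominating Sets

Guha and Khuller [5] gave an $O(\log\Delta)$-approximation for the offline problem. The best bound we know to have been stated for OCDS is $O(\log^2n)$ [7, 13]. Its optimality as a function of $n$ is derived in [7] from Korman's lower bound for online set cover [9]. That bound concerns polynomial-time algorithms and assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The closest degree-dependent results are those of Doron-Arad, Gal and Naor [3]. They obtain ratio $O(\log^2\Delta)$ for *incremental* dominating set and connected dominating set, and they do so deterministically in unweighted graphs when neighborhoods are revealed. In their model only requested nodes may be selected, and the benchmark must be feasible at every step. Theorem 10 shows that no bound in terms of $\Delta$ alone exists for OCDS.

### 2.2 Online Covering and Steiner Trees

Our multiplicative counters and exponential potential descend from the set cover algorithm of Alon *et al.* [1], as does the potential in [3]. Gupta and Nagarajan [6] give randomized covering algorithms whose ratio depends only on row and column sparsity.

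Imase and Waxman [8] showed that greedily connecting $k$ terminals has ratio at most $\lceil\log k\rceil$. They also proved a lower bound of about $\frac12\log k$ on diamond graphs. Lemma 3 sharpens the greedy analysis, and Lemma 9 uses a bounded-degree variant of their graphs. Combining [6] with greedy connection would already give a randomized ratio of $O(\log^2\Delta+\log\mathrm{OPT})$. It gives neither the leading constants nor the distinction between sum and maximum.

Our randomized algorithm follows a random consistent hypothesis, an idea from online learning [11, 12]. Lemma 11 keeps a set system small by counting subtrees. Levin [10] uses such a count in his randomized lower bound for online set cover. Theorem 14 refines Korman's product of a tree with a hard set cover instance [9].

## 3 Online Algorithms

We process the demands of a step one at a time. Let $N[v]$ be the closed neighborhood of $v$, and let $B(v)$ be the set of nodes within distance $3$ of $v$.

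The operation Connect$(v)$ adds to $S$ a shortest path from $v$ to $S$, or just $v$ if $S$ is empty. We then call $v$ a *terminal*.

**The deterministic algorithm.** Set
$$d=\Delta+1,\quad r=\lceil\sqrt{\ln d}\,\rceil,\quad Q=r^2d,\quad\lambda=\lceil\ln(rd+1)\rceil,\quad q=(1-\lambda/Q)^{-1}.$$
Since $r\ge2$, we have $\lambda<Q$. Moreover, $q^Q\ge e^\lambda\ge rd+1$.

Each node $u$ has an integer counter $x_u$, initially $0$. For every node $w$, demanded or not, define
$$X(w)=\sum_{u\in N[w]}x_u,\qquad
\varphi(w)=\begin{cases}0&\text{if $S$ dominates $w$,}\\ (q^{X(w)}-1)/(rd)&\text{otherwise.}\end{cases}$$
The *load* of $u$ is $\sum_{w\in N[u]}\varphi(w)$. These quantities always refer to the current counters and the current $S$.

> **Algorithm 1.** On a demand $v$, do nothing if $S$ dominates $v$. Otherwise call $v$ *active* and run two phases.
>
> **Phase 1.** Connect$(v)$.
>
> **Phase 2.** For each $u\in N[v]$ in turn, raise $x_u$ by $\lfloor x_u/r\rfloor+1$, and then add $u$ to $S$ if its load is at least $1$.

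**The randomized algorithm.** Fix an integer $M\ge1$. Some demands become *centers*. A *plan* for a center $z$ is a subset of $B(z)$ with at most $M$ nodes. A plan is *valid* if it dominates all demands assigned to $z$ so far.

> **Algorithm 2.** On a demand $v$:
>
> **Step 1.** If no center lies within distance $2$ of $v$, make $v$ a center, call Connect$(v)$, and order its plans uniformly at random. In either case, assign $v$ to the oldest center $z$ within distance $2$.
>
> **Step 2.** If $z$ has a valid plan, take the first one. For each node of that plan, add to $S$ a fixed shortest path from the node to $z$.
>
> **Step 3.** If $z$ has no valid plan, call $z$ *crowded* and pass $v$ to Algorithm 1, which works on the same set $S$.

Both algorithms keep $S$ connected and dominate every demand.

## 4 Competitive Analysis

Throughout this section, $S^*$ is an optimal solution and $K=|S^*|$. We first bound the work of Algorithm 1.

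▶ **Lemma 2.** *Suppose $F\subseteq V$ dominates all demands given to Algorithm 1. Then there are $O(\ln^{3/2}\Delta)\,|F|$ active demands, and Phase 2 adds at most $(\ln^2\Delta+O(\ln^{3/2}\Delta))\,|F|$ nodes in total. This remains true if other nodes are added to $S$ between demands.*

**Proof.** Let $n_{\rm act}$ count the active demands and $n_{\rm buy}$ the nodes added in Phase 2.

Between demands, every undominated node $w$ has $X(w)<Q$. Indeed, suppose a raise of $x_u$ brings $X(w)$ to at least $Q$ while $w$ is undominated. Then $\varphi(w)\ge1$, so $u$ is added at once and dominates $w$. In particular, $X(v)<Q$ when an active demand $v$ arrives.

It follows that a counter is raised only while it is below $Q$. Before its $j$-th raise, for $j\ge2$, it is at least $(1+1/r)^{j-2}$. So each counter is raised at most $2+(r+1)\ln Q$ times. Every active demand raises a counter in $F$, whence
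$$n_{\rm act}\le\big(2+(r+1)\ln Q\big)|F|.\tag{1}$$

Let $\Phi=\sum_w\varphi(w)$. It starts at $0$, is never negative, and cannot increase when nodes are added to $S$. Consider a raise of $x_u$ by $y$. Let $a$ and $b$ be the load of $u$ just before and just after the raise. Let $s$ be the number of undominated nodes in $N[u]$, divided by $rd$. Then
$$s\le1/r\qquad\text{and}\qquad b+s=q^y(a+s).$$

The raise increases $\Phi$ by $b-a$. If $b\ge1$, adding $u$ then lowers $\Phi$ by $b$ and increases $n_{\rm buy}$ by one. In both cases $n_{\rm buy}+\Phi$ changes by $b'-a$, where $b'=\min\{b,1\}$. Since $a+s\ge q^{-y}(b'+s)$, Bernoulli's inequality gives
$$b'-a\le(b'+s)(1-q^{-y})\le\Big(1+\frac1r\Big)\frac{\lambda y}{Q}.$$

The raises for one active demand sum to at most $Q/r+d=(1+1/r)Q/r$. Therefore
$$n_{\rm buy}\le\Big(1+\frac1r\Big)^2\frac\lambda r\,n_{\rm act}.\tag{2}$$
Both $\lambda$ and $\ln Q$ equal $\ln d+O(\ln r)$, and $r=\Theta(\sqrt{\ln d})$. Substituting into (1) and (2) proves the lemma. ◀

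The proof also shows that every exponent of $q$ that must be evaluated is below $2Q$. Hence Algorithm 1 runs in polynomial time with exact rational arithmetic.

The cost of connecting terminals is governed by an inequality on trees.

▶ **Lemma 3.** *Let $T$ be a tree with positive edge lengths and total length $L$. Let $p_0,\dots,p_k$ be distinct vertices, $k\ge1$, and put $c_i=\min_{j<i}\mathrm{dist}_T(p_i,p_j)$. Then $\sum_{i=1}^kc_i\le L(\frac12\log k+4)$.*

**Proof.** See Appendix A. ◀

A *skeleton* is a tree on at most $K$ nodes of $V$. Its edges need not belong to $G$, and an edge $uv$ has length $\mathrm{dist}_G(u,v)$.

▶ **Lemma 4.** *Suppose there are $P$ terminals, each within distance $R\ge1$ of a vertex of a skeleton of length $L$. Then the calls to Connect add at most $L(\frac12\log K+4)+2RP$ nodes.*

**Proof.** Map each terminal to a skeleton vertex within distance $R$. The first call adds one node. Each later call adds at most as many nodes as the distance to the nearest earlier terminal. That distance is at most $2R$ plus the skeleton distance from the new image to the nearest earlier image. Repeated images have skeleton distance zero, and Lemma 3 bounds the sum over the others. ◀

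A spanning tree of $G[S^*]$ is a skeleton of length $K-1$, and every demand is within distance $1$ of it. Lemma 2 with $F=S^*$ and Lemma 4 with $R=1$ give our first theorem.

▶ **Theorem 5.** *Algorithm 1 is a deterministic polynomial-time algorithm for OCDS with ratio $\frac12\log\mathrm{OPT}+\ln^2\Delta+O(\ln^{3/2}\Delta)$.*

On unit disk graphs, which model the warehouses simulated in [7], Phase 2 can be dropped. Active demands are pairwise non-adjacent, so each node of $S^*$ dominates at most five of them. Lemma 4 then gives ratio $\frac12\log\mathrm{OPT}+14$, whatever the degree.

We turn to Algorithm 2. The centers, the assignment of demands and the sets of valid plans depend only on the input, not on the random orders.

▶ **Lemma 6.** *There are at most $K$ centers, and Step 2 adds $O(M^2\ln\Delta)\,K$ nodes in expectation.*

**Proof.** Centers are at pairwise distance at least $3$. Their closed neighborhoods are therefore disjoint, and each meets $S^*$.

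A center has at most $(d^3+1)^M$ plans, and its set of valid plans only shrinks. When this set shrinks from size $a$ to size $a'\ge1$, its first member changes with probability
$$\frac{a-a'}{a}\le\sum_{i=a'+1}^a\frac1i.$$
So the expected number of plans used is at most $1+M\ln(d^3+1)$. Each of them adds at most $3M$ nodes. ◀

Let $F$ consist of the nodes of $S^*$ within distance $3$ of a center that is eventually crowded. A demand passed to Algorithm 1 is within distance $2$ of such a center, so $F$ dominates it. Thus only the nodes of $F$ are charged $\ln^2\Delta$. The next lemma exempts these nodes from the charge for connection.

▶ **Lemma 7.** *There is a skeleton of length at most $K-|F|+28K/M$ that has a vertex within distance $2M+10$ of every demand.*

**Proof.** If $z$ is crowded, then $|S^*\cap B(z)|>M$, since otherwise this set would remain a valid plan. Choose a maximal set $Z$ of crowded centers at pairwise distance at least $7$. The sets $B(z)$ for $z\in Z$ are disjoint, so $|Z|\le K/M$.

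By maximality, each $u\in F$ is within distance $9$ of some $\pi(u)\in Z$. For $u\in S^*\setminus F$, put $\pi(u)=u$.

Fix a spanning tree $T^*$ of $G[S^*]$. Choose a maximal set $Y\subseteq S^*$ whose pairwise $T^*$-distances exceed $2M$. Every demand is within distance $1+2M+9$ of $\pi(Y)$. If $|\pi(Y)|=1$, this single vertex is the required skeleton. Otherwise the $T^*$-balls of radius $M$ around the nodes of $Y$ are disjoint and have more than $M$ nodes each. Hence $|Y|\le K/M$.

The image of $T^*$ under $\pi$ is a connected graph on at most $\min\{K,\ K-|F|+|Z|\}$ vertices. Take a spanning tree of it, and let $T$ be the minimal subtree containing $\pi(Y)$. Then $T$ has at most $|Y|$ leaves.

In a tree with at least two vertices, the sum of $\deg(v)-2$ over the non-leaves is less than the number of leaves. So the vertices of $T$ that lie in $Z$ have total degree at most $2|Z|+|Y|$. An edge of $T$ has length at most $1$, plus $9$ for each endpoint in $Z$. The length of $T$ is therefore at most
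$$K-|F|+|Z|+9(2|Z|+|Y|)\le K-|F|+28K/M.\qquad◀$$

▶ **Theorem 8.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for OCDS whose ratio against an oblivious adversary is*
$$(1+\varepsilon)\max\{\tfrac12\log\mathrm{OPT},\ \ln^2\Delta\}+O_\varepsilon(1).$$

**Proof.** Run Algorithm 2 with $M=\lceil56/\varepsilon\rceil$. It takes time $n^{O(M)}$ per demand. Its terminals are the centers and the active demands, so there are $O(\ln^{3/2}\Delta)K$ of them. Lemmas 2, 4, 6 and 7 give
$$\mathbb E|S|\le|F|\ln^2\Delta+\Big(K-|F|+\frac{28K}M\Big)\frac{\log K}2+O(M^2\ln^{3/2}\Delta)\,K.$$
Let $\mu=\max\{\frac12\log K,\ln^2\Delta\}$. The first two terms sum to at most $(1+\varepsilon/2)\mu K$. The last is at most $(\frac\varepsilon2\ln^2\Delta+O_\varepsilon(1))K$. ◀

## 5 Lower Bounds

### 5.1 The Cost of Connecting

We define graphs $\Gamma_j$, each with two *ports*. The graph $\Gamma_0$ is a single node, which serves as both ports.

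For $j\ge1$, a *branch* consists of a copy of $\Gamma_{j-1}$, a *middle node* and a second copy of $\Gamma_{j-1}$, joined in series by edges at the ports. To build $\Gamma_j$, take two complete binary trees of depth $j$. For each $i\le2^j$, link their $i$-th leaves through a new branch, using one edge at each end. The two roots are the ports.

A path between the ports must cross some branch. So the least number $L_j$ of nodes on such a path satisfies $L_0=1$ and $L_j=2L_{j-1}+2j+3$, which gives
$$L_j=2^{j+3}-2j-7.$$

Let $G_\ell$ be $\Gamma_\ell$ with a pendant node attached to each of its two ports and to every middle node at every level. This graph is planar and has maximum degree at most three.

The adversary first demands the pendants of the two ports and declares $\Gamma_\ell$ *live*. Rounds $j=\ell,\dots,1$ follow. In round $j$, it chooses a uniformly random branch in each live copy of $\Gamma_j$. It demands the pendant of that branch's middle node and declares the branch's two copies of $\Gamma_{j-1}$ live. The chosen branches determine a path $\Pi$ with $L_\ell$ nodes that dominates all demands.

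▶ **Lemma 9.** *Every online algorithm selects, in expectation, at least $\frac12(\ell-5)L_\ell$ nodes outside $\Pi$.*

**Proof.** Assume $\ell>5$. Fix $1\le j<\ell$ and consider $S$ just before round $j$. Being connected, $S$ contains the ports of $\Gamma_\ell$ and the $2^{\ell-j-1}$ middle nodes chosen in round $j+1$.

A path in $S$ from such a middle node to a port of $\Gamma_\ell$ crosses one of the two adjacent live copies of $\Gamma_j$. So $S$ has at least $2L_{j-1}+1=2^{j+3}-4j-9$ nodes in some branch of that copy. Fix one such branch for each of these middle nodes. Round $j$ leaves it unchosen with probability $1-2^{-j}$.

Over all rounds, the unchosen branches of live copies are disjoint from each other and from $\Pi$. The expected number of selected nodes in them is at least
$$\sum_{j=1}^{\ell-1}2^{\ell-j-1}(1-2^{-j})(2^{j+3}-4j-9)\ \ge\ 2^{\ell+2}\sum_{j=1}^{\ell-1}\Big(1-2^{-j}-\frac{4j+9}{2^{j+3}}\Big)\ \ge\ 2^{\ell+2}(\ell-5).$$
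Since $L_\ell<2^{\ell+3}$, the lemma follows. ◀

Given $K\ge1$, take $\ell=\max\{0,\lfloor\log K\rfloor-3\}$. Then $\mathrm{OPT}\le L_\ell\le K$ and $\frac12(\ell-5)\ge\frac12\log K-5$. Averaging over the adversary's choices yields a fixed hard input.

▶ **Theorem 10.** *For every $K\ge1$ and every randomized algorithm, there is an instance on a planar graph of maximum degree at most three with $\mathrm{OPT}\le K$ and $\mathbb E|S|\ge(\frac12\log K-5)\,\mathrm{OPT}$.*

### 5.2 Deterministic Algorithms Pay a Sum

Against a deterministic algorithm, every node of $\Pi$ can also hide a hard covering instance.

▶ **Lemma 11.** *For every integer $h\ge1$, there is a family $\mathcal W$ of at most $2^{20h+4}$ nonempty subsets of a set of $4^h$ points with the following property. Suppose a player maintains a growing set of points that meets every member of $\mathcal W$ presented so far. An adaptive adversary can force this set to have at least $h^2/2$ points, although one point lies in all presented members.*

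**Proof.** The points are the leaves of a complete ordered $4$-ary tree of height $h$. The *span* of a set $W$ of tree nodes is the union of their paths to the root. Call a nonempty set $W$ *admissible* if its nodes have equal depth and its span has at most $5h$ edges. For each admissible $W$, the family $\mathcal W$ contains the set of leaves at or below $W$.

A span determines $W$. It can be encoded in depth-first order with four bits per node, which indicate the children present. Hence $|\mathcal W|\le2^{4(5h+1)}$.

The adversary starts with the leftmost $2h$ nodes at depth $t_0=\lceil\log_42h\rceil\le h$. Their span has at most $8h/3+t_0\le5h$ edges. At each depth $t_0,\dots,h$ it repeats the following $h$ times: present the current set $W$, find a point of the player at or below some $w\in W$, and delete $w$ from $W$.

This leaves $h$ nodes. If the depth is less than $h$, the adversary splits their $4h$ children into a left half and a right half. The union of the two spans has at most $5h+4h$ edges. Every common edge lies above the last node of the left half, so there are at most $h$ common edges. One half therefore has a span with at most $5h$ edges. It becomes the new $W$.

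The subtrees of deleted nodes are disjoint, so the player owns at least $h(h-t_0+1)\ge h^2/2$ points. Any leaf in the final set $W$ lies in all presented members. ◀

▶ **Theorem 12.** *There are constants $c,C>0$ such that the following holds for all $\Delta\ge3$ and $K\ge1$. Every deterministic algorithm has an instance with maximum degree at most $\Delta$ and $\mathrm{OPT}\le K$ on which*
$$|S|\ge\big(\tfrac12\log K+c\ln^2\Delta-C\big)\,\mathrm{OPT}.$$

**Proof.** Let $h=\lfloor(\log\Delta-5)/20\rfloor$. If $h<1$, Theorem 10 suffices. Otherwise choose $\ell$ as for Theorem 10 and modify $G_\ell$ as follows.

- Replace each node other than the pendants by a *class* of $4^h$ points.
- Replace each edge by a complete bipartite graph.
- For each class and each member of $\mathcal W$, add a *test node* adjacent to exactly the points of that member in that class.

All degrees are at most $3\cdot4^h+2^{20h+4}\le\Delta$.

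Contracting each class together with its test nodes turns the algorithm, on pendant demands, into an algorithm for $G_\ell$. By Lemma 9, some sequence of pendant demands makes it select at least $\frac12(\ell-5)L_\ell$ nodes outside the classes of $\Pi$.

After this sequence, run the adversary of Lemma 11 in each class of $\Pi$ by demanding test nodes. The set $S$ is connected and does not consist of a single test node, so it contains a neighbor of every demanded test node. It therefore has at least $h^2/2$ nodes in each of these $L_\ell$ classes.

Taking the common point of the presented members in each class gives a path that dominates all demands. Thus $\mathrm{OPT}\le L_\ell\le K$, while $|S|\ge(\frac12\log K-5+h^2/2)L_\ell$. ◀

When $\frac12\log K$ is about $\ln^2\Delta$ and both grow, Theorems 8 and 12 separate randomized from deterministic algorithms by a constant factor.

### 5.3 The Cost of Dominating

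We use the NP-hardness form of Feige's threshold [4], due to Moshkovitz [14] and Dinur and Steurer [2].

▶ **Fact 13** ([2, 14]). *Fix $\alpha>0$. Given an integer $k$ and a family $\mathcal A$ of at most $\nu^\alpha$ sets covering a universe of $\nu$ elements, it is NP-hard to distinguish the case that $k$ sets cover the universe from the case that every cover has more than $(1-\alpha)k\ln\nu$ sets.*

The bound on $|\mathcal A|$ is read off from the reduction in [14]. It has one set per pair of a left vertex and a label of a projection game, and one copy of a partition system per right vertex. The size of the partition system can be any sufficiently large fixed power of the size of the game.

▶ **Theorem 14.** *Unless NP = RP, there are no constants $\gamma\in(0,1)$ and $C$ for which a randomized polynomial-time algorithm has ratio $(1-\gamma)\ln^2\Delta+C\log(2\,\mathrm{OPT})$ on all instances of OCDS.*

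**Proof.** Suppose such an algorithm exists. Choose $\alpha>0$ with
$$(1-\gamma)(1+\alpha)^2/(1-\alpha)<1-2\alpha,\qquad \alpha<\tfrac12.$$
Choose an integer $b\ge2$ with $\sigma:=\sum_{j=2}^b1/j\ge(1-\alpha)\ln b$. Take an instance from Fact 13. We may assume that $\nu$ is large and $k\le|\mathcal A|$.

*The graph.* Consider a complete $b$-ary tree of height $h=\lfloor\log_b\nu\rfloor$. A *state* is a set of at least two siblings. Create a node $(A,f)$ for each $A\in\mathcal A$ and each leaf $f$, and a node $(e,J)$ for each element $e$ and each state $J$. Join $(A,f)$ to $(e,J)$ if $e\in A$ and $f$ is at or below $J$. For each $f$, make the nodes $(A,f)$ a clique.

This graph is connected and has polynomial size. A leaf is at or below at most $h2^b$ states, so
$$\Delta\le\max\{\nu^{1+\alpha},\ \nu^\alpha+\nu h2^b\}=\nu^{1+\alpha}.$$

*The demands.* Start with $J$ equal to the children of the root. In each step, demand all nodes $(e,J)$, and then delete a uniformly random member of $J$. When one member remains, continue with its children, or stop if it is a leaf.

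Let $j_t$ be the size of the state in step $t$. These sizes are not random, and $\sum_t1/j_t=h\sigma$. If $k$ sets cover the universe, their copies at the final leaf show that $\mathrm{OPT}\le k$.

*Extracting a cover.* After the algorithm serves step $t$, let $Z_t$ be the set of selected nodes $(A,f)$ with $f$ at or below the state of that step. The demands of the step are pairwise non-adjacent and $S$ is connected, so each has a neighbor in $S$. Hence $Z_t$ yields a cover with at most $|Z_t|$ sets.

The next deletion discards the leaf of a given node of $Z_t$ with probability $1/j_t$, and no leaf is discarded twice. Consequently,
$$\mathbb E|S|\ge\sum_t\frac{\mathbb E|Z_t|}{j_t}\ge h\sigma\cdot\mathbb E\min_t|Z_t|.$$

We have $h\sigma\ge(1-\alpha)(\ln\nu-\ln b)$. In the first case of Fact 13, the assumed ratio therefore gives $\mathbb E\min_t|Z_t|\le(1-2\alpha)k\ln\nu$ for large $\nu$. By Markov's inequality, with probability at least $\alpha$ we find a cover with at most $(1-\alpha)k\ln\nu$ sets. In the second case no such cover exists. Thus NP = RP. ◀

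## 6 Open problems

Neither leading coefficient in Theorem 8 can be lowered for polynomial-time algorithms unless NP = RP. This does not fix the randomized ratio for every pair of parameters, in particular when OPT is very small compared with $\Delta$. For deterministic algorithms, Theorems 5 and 12 leave a constant-factor gap in the coefficient of $\ln^2\Delta$ within the sum. It would also be useful to remove the dependence on $\varepsilon$ from the exponent of the running time of Algorithm 2. Finally, our results concern the worst case, and the algorithms have yet to be tested on warehouse data.

## A Proof of Lemma 3

**Proof.** Regard edges as continuous segments. Let $T_i$ be the minimal subtree containing $p_0,\dots,p_i$. We may assume $T=T_k$ and, after scaling, $L=1$.

The tree $T_i$ arises from $T_{i-1}$ by adding a path from $p_i$ to its nearest point $a_i\in T_{i-1}$. Let $h_i$ be the length of this path. Then $0\le h_i\le c_i$ and $\sum_ih_i=1$. Terms of the form $h_i\log(\cdot/h_i)$ are read as $0$ when $h_i=0$.

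Let $\rho_i(x)$ be the distance from $x$ to $\{p_0,\dots,p_i\}$, and define
$$\Psi_i=\int_{T_i}\log\frac1{\rho_i(x)}\,dx,\qquad\Psi_0=0.$$

*The increase in one step.* The new path contributes at least $\int_0^{h_i}\log(1/t)\,dt=h_i\log(e/h_i)$ to $\Psi_i$. For the old tree, we claim that
$$\int_{T_{i-1}}\log\frac{\rho_{i-1}(x)}{\rho_i(x)}\,dx\ \ge\ 2c_i-2h_i\log\frac{ec_i}{h_i}.\tag{3}$$

The integrand is nonnegative. If $h_i\ge c_i/2$, the right side is negative, because $s\log(e/s)>1$ for $s\in[\frac12,1]$. So assume $h_i<c_i/2$.

Then $a_i$ is none of $p_0,\dots,p_{i-1}$, and these points include all leaves of $T_{i-1}$. Hence $T_{i-1}$ contains two paths from $a_i$ to earlier points $p_j$ that meet only in $a_i$. Along each path, the distance $t$ from $p_i$ grows from $h_i$ to at least $c_i$. At distance $t$ we have $\rho_i\le t$ and $\rho_{i-1}\ge c_i-t$. Each of the two paths therefore contributes at least
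$$\int_{h_i}^{c_i/2}\log\frac{c_i-t}t\,dt\ \ge\ \int_0^{c_i/2}\log\frac{c_i-t}t\,dt-\int_0^{h_i}\log\frac{c_i}t\,dt\ =\ c_i-h_i\log\frac{ec_i}{h_i}.$$
This proves (3).

Adding the contribution of the new path gives $\Psi_i-\Psi_{i-1}\ge2c_i-h_i\log(ec_i^2/h_i)$. We sum over $i$ and apply Jensen's inequality with weights $h_i$:
$$2\sum_ic_i\le\Psi_k+\log\Big(e\sum_ic_i^2\Big).\tag{4}$$

*The sum of squares.* Let $c_{(j)}$ be the $j$-th largest of the values $c_i$. The points with the $j$ largest values, together with $p_0$, are at pairwise distance at least $c_{(j)}$. A closed walk around $T$ visits all $j+1$ of them and has length $2$. So $c_{(j)}\le2/(j+1)$, and
$$\sum_ic_i^2\le4\big(\pi^2/6-1\big)<3.$$

*The final potential.* Cut $T$ at $p_0,\dots,p_k$ and at its at most $k-1$ vertices of degree at least three. This leaves fewer than $2k$ segments. On each segment, $\rho_k$ is at least the distance to the nearer end. A segment of length $s$ thus contributes at most $2\int_0^{s/2}\log(1/t)\,dt=s\log(2e/s)$. The lengths sum to $1$, so Jensen's inequality gives $\Psi_k\le\log(4ek)$.

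Substituting both bounds into (4) yields $2\sum_ic_i\le\log(12e^2k)<\log k+8$. ◀
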